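\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

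\begin{document}

\title[A Lipschitz Threshold for Robustness of Degenerate Diffusions]
{Arbitrary Limits of Optimal Policies and a Lipschitz Threshold for Robustness in Degenerate Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback control is usually computed from an approximate model and then run on the true system. For nondegenerate controlled diffusions, Pradhan and Y\"uksel showed that the resulting loss vanishes as the model converges, and they asked what happens when the true diffusion is degenerate. Consider any discounted problem in dimension $d\ge2$ with a compact action set, locally Lipschitz data of affine growth and bounded cost. Let $\cD$ be the set of states at which some direction is reached neither by the noise nor by the control. Given any Borel feedback and any modulus of continuity weaker than Lipschitz, we construct nondegenerate models that converge in the corresponding norm. Their values converge to the true value, yet their optimal feedbacks converge almost everywhere on $\cD$ to the given feedback. H\"ormander's condition does not prevent this. Conversely, convergence in the Lipschitz norm makes the loss vanish if the control acts along the noise, the uncontrolled process has densities, and a Lipschitz stabilizability condition holds. The threshold is therefore exact, at every discount rate, for a class of problems that includes controlled Langevin equations. Finally, we give a linear example with the largest possible discounted, ergodic and finite horizon loss, in which the errors in the dynamics are constant matrices.
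\end{abstract}

\maketitle

\section{Introduction}

The model from which a controller is designed is never exactly the system on which it runs. One would like to know how accurate the model must be, and in which norm, for its optimal controller to perform well. In this article we study this question for diffusions whose noise does not act in every direction. Such diffusions are common: in a mechanical system, for instance, the forces and the noise act on the velocities but not on the positions.

The problem is the following; see Section~\ref{S2.3} for the precise formulation. A true model $(\sigma,b,c)$ consists of a diffusion matrix, a controlled drift and a running cost. It is approximated by models $(\sigma_n,b_n,c_n)$ with optimal feedback controls $v_n^*$. \emph{Continuity} means that the optimal values converge. \emph{Robustness} means that the cost of $v_n^*$ in the true model converges to the true optimal value.

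For nondegenerate diffusions, Pradhan and Y\"uksel \cite{PY} obtained both properties for four cost criteria, with coefficients converging only almost everywhere. Their proofs rest on elliptic regularity, and their concluding section asks whether the true model may be degenerate. The theory has since been extended to near-Brownian noise \cite{PSY} and to regime switching \cite{PR}. Stability of regularized feedback controls under perturbations in H\"older norms was proved for uniformly elliptic problems in \cite{RZ}, and bounds on the loss for deterministic nonlinear systems are given in \cite{Lin}.

The closest negative results that we know are particular examples. Kara and Y\"uksel \cite{KY} showed in discrete time that pointwise convergence of transition kernels does not suffice. Gordienko and Lemus-Rodr\'iguez \cite{GL} gave a diffusion example in which the loss behaves badly although the values converge. We are not aware of an earlier result that applies to every problem in a class of degenerate models, or that identifies the norm in which such a model must converge.

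There are good reasons to expect that hypoellipticity could replace ellipticity. Kolmogorov operators satisfy Schauder estimates \cite{Lun}. Kinetic equations are weakly well posed when the drift of the position is H\"older continuous in the position with exponent above $1/3$ \cite{CdR}. Kinetic versions of the Krylov and Krylov--Safonov estimates have recently been proved \cite{HZ,LMM}. One might therefore guess that convergence in some H\"older norm, with an exponent determined by the Lie brackets, gives robustness. We show that no H\"older exponent below one is enough.

{\bf Contributions and main results.} We measure the errors in $\sigma$, $b$ and $c$ in the norm $\norm{\cdot}_\omega$ associated with a concave modulus of continuity $\omega$. The dimension is at least two, and the true model satisfies the assumptions of \cite{PY} except nondegeneracy.

\begin{itemize}
\item {\it Below the Lipschitz norm (Theorem~\ref{Tall}).} Suppose that $\omega(h)/h\to\infty$ as $h\downarrow0$, however slowly. For every discounted problem and every Borel feedback $\bar v$, there are nondegenerate models converging in $\norm{\cdot}_\omega$ all of whose optimal feedbacks converge to $\bar v$ a.e.\ on $\cD$. Here $\cD$ is the set of states at which some direction is neither noisy nor actuated. No regularity of the true value function is assumed.

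\item {\it In the Lipschitz norm (Theorems~\ref{Tlip} and~\ref{Tsharp}).} Suppose that the control acts along the noise, the uncontrolled process has densities, and the Lipschitz stabilizability condition (B2) holds. Then convergence in the Lipschitz norm gives robustness for the discounted cost. If the noise is also degenerate everywhere, and some nonrandomized stationary policy is not optimal, robustness holds \emph{if and only if} $\omega$ is Lipschitz.

\item {\it For linear approximating dynamics (Theorem~\ref{Tlin}).} In a four-dimensional Langevin example, only the input matrix and the constant noise matrix of the dynamics are wrong. The costs converge in $\norm{\cdot}_\omega$, for any given non-Lipschitz $\omega$. The optimal controls of the models are asymptotically the worst controls of the true system, for the discounted, ergodic and finite horizon criteria. In the last case the terminal cost is perturbed as well.
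\end{itemize}

The mechanism is as follows. A perturbation that is small in $\norm{\cdot}_\omega$ gives the dynamics a local conserved quantity on most of $\cD$. A fine sawtooth in this quantity can then be added to the value function at almost no change in the cost, although its slope is a large constant $-\Lambda$ on most of the space. We next give each action an extra drift, equal to its suboptimality times roughly $1/\Lambda$. On the sawtooth this drift cancels the suboptimality exactly. All actions become optimal, and an arbitrarily small change in the cost selects any one of them.

Several ingredients are borrowed. Choosing the cost so that a given function solves the Bellman equation is the idea of inverse optimality \cite{Kal}. Prescribing a derivative outside a small set by fine oscillations is familiar from convex integration and from Alberti's Lusin theorem for gradients \cite{Alb}. We also use Bernstein's gradient estimate, Friedrichs' commutator argument, and a coupling through a Girsanov shift of the kind used in \cite{HMS}.

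Section~\ref{S2} describes the problem. Section~\ref{S3} contains the main construction, and Section~\ref{S4} proves that it is sharp. Section~\ref{S5} treats linear approximating dynamics and the other cost criteria. Section~\ref{S6} returns to the examples.

\section{Description of the problem}\label{S2}

Let $d\ge2$, and let $\Act$ be a compact metric space. The state satisfies
\begin{equation}\label{Esde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd,
\end{equation}
where $\sigma\colon\Rd\to\RR^{d\times m}$. An \emph{admissible control} consists of a filtered probability space, a Wiener process $W$ for that filtration, and a progressively measurable process $U$ with values in the space $\mathcal P(\Act)$ of probability measures. Functions on $\Act$ are extended to $\mathcal P(\Act)$ by integration. We identify $\zeta\in\Act$ with its Dirac mass.

The set $\Usm$ of stationary Markov controls consists of the Borel maps $v\colon\Rd\to\mathcal P(\Act)$. Those with values in $\Act$ are called \emph{nonrandomized}. We write
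\[
a=\tfrac12\sigma\sigma\T,\qquad \sL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f .
\]
The following assumptions are those of \cite{PY}.
\begin{itemize}
\item[(A1)] \emph{Local Lipschitz continuity:} $b$ is continuous, and $b,\sigma$ are locally Lipschitz in $x$, uniformly in $\zeta$.
\item[(A2)] \emph{Affine growth:} $\sup_\zeta\langle b(x,\zeta),x\rangle^++\norm{\sigma(x)}^2\le C_0(1+|x|^2)$.
\item[(A3)] \emph{Nondegeneracy:} $a(x)$ is positive definite for every $x$.
\item[(A4)] \emph{Running cost:} $c\colon\Rd\times\Act\to[0,\infty)$ is bounded and continuous, and is locally Lipschitz in $x$, uniformly in $\zeta$.
\end{itemize}
Throughout, \emph{the true model satisfies (A1), (A2) and (A4), but need not satisfy (A3)}. Its degeneracy is recorded by the closed set
\begin{equation}\label{ED}
\cD=\bigl\{x:\ \text{for some unit vector }\xi,\ \ \sigma(x)\T\xi=0\ \text{ and }\ \zeta\mapsto\xi\cdot b(x,\zeta)\text{ is constant}\bigr\}.
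\end{equation}

\subsection{Cost criteria}
For $\alpha>0$, the discounted cost and its optimal value are
\[
\cJ_\alpha^U(x)=\Exp_x^U\Bigl[\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t\Bigr],\qquad V_\alpha(x)=\inf_U\cJ^U_\alpha(x).
\]
In Section~\ref{S5} we also use the ergodic and finite horizon costs
\[
\mathcal E_x(U)=\limsup_{T\to\infty}\frac1T\,\Exp^U_x\Bigl[\int_0^Tc(X_t,U_t)\,\D t\Bigr],\qquad
\cJ_T^U(x)=\Exp^U_x\Bigl[\int_0^Tc(X_t,U_t)\,\D t+H(X_T)\Bigr].
\]
A Markov control is \emph{optimal} if it attains the infimum from every initial state.

\subsection{Approximating models}
A \emph{modulus} is a continuous, concave, increasing function $\omega\colon[0,1]\to[0,\infty)$ with $\omega(0)=0$. For a scalar, vector or matrix valued function $f(x,\zeta)$, let
\[
\norm f_\omega=\sup_{x,\zeta}|f(x,\zeta)|+\sup_\zeta\ \sup_{0<|x-y|\le1}\frac{|f(x,\zeta)-f(y,\zeta)|}{\omega(|x-y|)} .
\]
By concavity, $\omega(h)/h$ is nonincreasing. We call $\omega$ \emph{Lipschitz} if this ratio is bounded; then $\norm\cdot_\omega$ is equivalent to the $W^{1,\infty}$ norm in $x$. Otherwise $\omega(h)/h\to\infty$ as $h\downarrow0$. For example, $\omega(h)=h\log(e/h)$ is not Lipschitz, and convergence in its norm implies convergence in every H\"older norm of exponent less than one.

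To allow nondegenerate approximations we add $d$ Wiener processes and identify $\sigma$ with the $d\times(m+d)$ matrix $(\sigma,0)$.
\begin{itemize}
\item[(A5)$_\omega$] Each model $(\sigma_n,b_n,c_n)$, with $\sigma_n\colon\Rd\to\RR^{d\times(m+d)}$, satisfies (A1)--(A4), and
\[
\norm{\sigma_n-\sigma}_\omega+\norm{b_n-b}_\omega+\norm{c_n-c}_\omega\longrightarrow0 .
\]
\end{itemize}
The value function and the generator of the $n$th model are denoted by $V^n_\alpha$ and $\sL^n_\zeta$.

\subsection{Continuity and robustness problems}\label{S2.3}
Let $v_n^*\in\Usm$ be optimal for the $n$th model.
\begin{itemize}
\item {\bf Continuity:} does $V_\alpha^n\to V_\alpha$?
\item {\bf Robustness:} does the true cost $\cJ_\alpha^{v_n^*}(x)$ tend to $V_\alpha(x)$ for every $x$?
\end{itemize}
We call the true problem \emph{$\omega$-robust} if the second answer is positive for all models satisfying (A5)$_\omega$ and all choices of $v_n^*$. We use this notion only when \eqref{Esde} is weakly well posed under every stationary Markov control.

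\begin{example}\label{Ex}
In each of the following systems, $\cD=\Rd$.
\begin{itemize}
\item[(i)] Let $(A,\Sigma)$ be a controllable pair of constant matrices with $\rank\Sigma<d$. Let $\beta$ be bounded, continuous, and Lipschitz in $x$ uniformly in $\zeta$, and consider
\[
\D X_t=\bigl(AX_t+\Sigma\beta(X_t,U_t)\bigr)\D t+\Sigma\,\D W_t .
\]
This includes Langevin equations such as the pendulum $\D q=p\,\D t$, $\D p=(U-\sin q)\D t+\D W$.
\item[(ii)] For $\Act\subset\RR^2$, consider the nonholonomic integrator
\[
\D X^1=U^1\D t+\D W^1,\qquad \D X^2=U^2\D t+\D W^2,\qquad \D X^3=X^1\,\D X^2 .
\]
\item[(iii)] Consider any system $\dot q=p$, $\dot p=f(q,p,U)$, with or without noise in the second equation.
\end{itemize}
\end{example}

\begin{remark}
The paper \cite{PY} uses square diffusion matrices. Replacing $\sigma_n$ by $(2a_n)^{1/2}$ changes neither the control problem nor the validity of (A1)--(A3), and $(2a_n)^{1/2}\to(2a)^{1/2}$. Thus (A5)$_\omega$ is stronger than the convergence assumed there.
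\end{remark}

\subsection*{Notation}
\begin{itemize}
\item $B(y,r)$ is an open ball, $B_r=B(0,r)$, and $\tau_r$ is the exit time from $B_r$.
\item $|A|$ is the Lebesgue measure of a set $A$, and $\partial_\xi=\xi\cdot\nabla$.
\item A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$.
\item $\rho_\delta$ is a standard mollifier supported in $B_\delta$.
\item Lipschitz constants always refer to the variable $x$ and are uniform in $\zeta$.
\end{itemize}

\section{Analysis of Discounted Cost below the Lipschitz Norm}\label{S3}

We start from the characterization of optimal controls in nondegenerate models; see \cite[Theorem~3.5.6]{ABG} and \cite[Theorem~3.1]{PY}.

\begin{theorem}\label{Thjb}
Suppose that a model satisfies (A1)--(A4). Then its value function $V_\alpha$ is the unique bounded $C^2(\Rd)$ solution of
\[
\min_{\zeta\in\Act}\,[\sL_\zeta V_\alpha+c(\cdot,\zeta)]=\alpha V_\alpha .
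\]
Define the \emph{gap} of the model by $g(x,\zeta)=\sL_\zeta V_\alpha(x)+c(x,\zeta)-\alpha V_\alpha(x)\ge0$. A control $v\in\Usm$ is optimal if and only if $g(x,v(x))=0$ for a.e.\ $x$.
\end{theorem}

Continuity of the values is a standard stability property and does not need (A3).

\begin{lemma}\label{Lcont}
Suppose that (A5)$_\omega$ holds for some modulus $\omega$. Then $V_\alpha^n\to V_\alpha$ locally uniformly.
\end{lemma}

\begin{proof}
Drive the true state $X$ and the state $X^n$ of the $n$th model by the same pair $(W,U)$. For large $n$, (A2) holds with a common constant. Hence the first time $\tau$ at which either process leaves $B_R$ satisfies $\Prob(\tau\le T)\le C_T(1+|x|^2)R^{-2}$. Gronwall's inequality, applied with the Lipschitz constants of the true model, gives
\[
\Exp\Bigl[\sup_{t\le T\wedge\tau}|X^n_t-X_t|^2\Bigr]\le C_{R,T}\bigl(\norm{b_n-b}_\infty^2+\norm{\sigma_n-\sigma}_\infty^2\bigr).
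\]
Let $n$, $R$ and $T$ tend to infinity in this order. By (A4) and the uniform convergence of $c_n$, the difference of the two costs tends to zero, uniformly in $U$ and locally uniformly in $x$.
\end{proof}

For the rest of this section, $\omega$ is not Lipschitz. We call a family of functions \emph{negligible} if its supremum norms tend to zero while its Lipschitz constants stay bounded. If $|f|\le s$ and $f$ is $L$-Lipschitz, then for every $h\in(0,1]$,
\[
\norm f_\omega\le s+\max\Bigl\{\frac{Lh}{\omega(h)},\frac{2s}{\omega(h)}\Bigr\}.
\]
Therefore
\begin{equation}\label{Eneg}
\text{every negligible family tends to zero in }\norm\cdot_\omega .
\end{equation}

We will use the following sawtooth functions. Given $\kappa\in(0,1)$, choose $S\in C_c^\infty(0,1)$ with $S'\ge-1$ everywhere and $S'=-1$ on an open interval of length $1-\kappa$. Divide a compact interval $I$ into $N$ intervals of length $h$, and put a translate of $hS(\cdot/h)$ on each. This defines smooth functions $S_N$, supported in $I$, such that
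\begin{equation}\label{Esaw}
\norm{S_N}_\infty\to0,\qquad -1\le S_N'\le C_\kappa,\qquad S_N'=-1\ \text{ on an open set of measure }(1-\kappa)|I| .
\end{equation}
In particular, $(S_N)$ is negligible.

The true value function need not be differentiable. The next lemma supplies the regularity that we need in its place. It concerns a ball in which the coefficients are frozen, and in which the noise in one direction is almost switched off, except near the boundary.

\begin{lemma}\label{Lreg}
Let $B''\Subset B'\Subset B$ be concentric balls, and let $\psi$ be a cutoff supported in $B$ with $\psi=1$ on $B'$. Let $\theta>0$ satisfy $\theta^2\norm{\nabla\psi}_\infty^2\le2\alpha$. Let $\xi$ be a unit vector and $\bar\sigma$ a constant matrix with $\bar\sigma\T\xi=0$. Let $\bar b,\bar c$ be continuous functions on $\Act$ with $\xi\cdot\bar b$ constant. For $\eps\in(0,1]$ put
\[
\sigma^\eps=\bigl(\bar\sigma,\ \theta\,[I-(1-\eps)\psi\,\xi\xi\T]\bigr),
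\]
and let $\sL^\eps_\zeta$ be the generator with diffusion matrix $\sigma^\eps$ and drift $\bar b(\zeta)$. Suppose that $u\in C^2(B)$ satisfies $|u|\le M$ and
\[
\min_\zeta\,[\sL_\zeta^\eps u+\bar c(\zeta)]=\alpha u\quad\text{in }B .
\]
Then $u$, $(\sigma^\eps)\T\nabla u$ and $\sL^\eps_\zeta u$ are bounded and Lipschitz on $B''$, with constants independent of $\eps$, $\zeta$ and $u$.
\end{lemma}

\begin{proof}
Let $\Pi=I-\xi\xi\T$ and $s=\theta(1-(1-\eps)\psi)$, so that
\[
\sigma^\eps(\sigma^\eps)\T=\bar\sigma\bar\sigma\T+\theta^2\Pi+s^2\xi\xi\T .
\]
The function $\min_\zeta[\bar b(\zeta)\cdot\nabla u+\bar c(\zeta)]$ is locally Lipschitz. Hence $u\in W^{3,p}_{\rm loc}(B)$ for all $p<\infty$ by \cite[Theorem~9.19]{GT}. Let $\zeta(x)$ be a Borel minimizer, and put $\mathcal M=\sL^\eps_{\zeta(x)}$. At a point $x$ where the minimum is differentiable, it is touched from above by the $C^1$ function with $\zeta=\zeta(x)$ held fixed, so their gradients agree. Differentiating the equation and writing $u_k=\partial_ku$, we obtain
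\begin{equation}\label{Ediff}
\mathcal Mu_k=\alpha u_k-s\,\partial_ks\,\partial_\xi^2u\quad\text{a.e.}
\end{equation}
It follows that
\begin{align*}
\mathcal M|\nabla u|^2&=\sum_k|(\sigma^\eps)\T\nabla u_k|^2+2\sum_ku_k\,\mathcal Mu_k\\
&\ge s^2(\partial_\xi^2u)^2+2\alpha|\nabla u|^2-2s|\partial^2_\xi u|\,|\nabla s|\,|\nabla u|
\ \ge\ (2\alpha-|\nabla s|^2)|\nabla u|^2\ \ge\ 0 .
\end{align*}
Take a ball $\tilde B\Subset B$ containing the support of $\psi$. Near $\partial\tilde B$ we have $s=\theta$, so the ellipticity there does not depend on $\eps$. The interior estimate \cite[Theorem~9.11]{GT} and the Sobolev embedding bound $|\nabla u|$ on $\partial\tilde B$. The maximum principle \cite[Theorem~9.1]{GT} then gives $|\nabla u|\le C$ on $B'$.

On $B'$ the matrix $\sigma^\eps$ is a constant, which we denote by $\Sigma$. Fix $\zeta_0$, and let $\sL_0$ be the generator on $\Rd$ with constant coefficients $\Sigma$ and $\bar b(\zeta_0)$. Since $\bar b(\zeta)-\bar b(\zeta_0)$ is orthogonal to $\xi$,
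\begin{equation}\label{Ehor}
|(\bar b(\zeta)-\bar b(\zeta_0))\cdot z|\le C|\Pi z|\le C\theta^{-1}|\Sigma\T z|\qquad\text{for all }z\in\Rd .
\end{equation}
Thus \eqref{Ediff} gives $|\sL_0u_k|\le C(1+|\Sigma\T\nabla u_k|)$ on $B'$.

The semigroup $P_tf(x)=\Exp f(x+t\bar b(\zeta_0)+\Sigma W_t)$ satisfies $\norm{\Sigma\T\nabla P_tf}_\infty\le t^{-1/2}\norm f_\infty$, by Gaussian integration by parts. If $f\in W^{2,p}$ is bounded and compactly supported and $\sL_0f$ is bounded, the identity $f=P_tf-\int_0^tP_r\sL_0f\,\D r$ therefore yields
\begin{equation}\label{Einterp}
\norm{\Sigma\T\nabla f}_\infty\le t^{-1/2}\norm f_\infty+2t^{1/2}\norm{\sL_0f}_\infty .
\end{equation}
Let $r''<r'$ be the radii of $B''$ and $B'$. Let $\mathsf M(r)$ be the supremum of $|\Sigma\T\nabla u_k|$ on the concentric ball of radius $r\le r'$; it is finite because $u\in C^2(B)$. For $h\le1$ with $r+h\le r'$, let $f$ be $u_k$ times a standard cutoff between the radii $r$ and $r+h$. Then
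\[
\norm{\sL_0f}_\infty\le C_1\bigl(h^{-2}+h^{-1}\mathsf M(r+h)\bigr).
\]
Taking $t^{1/2}=h/(4C_1)$ in \eqref{Einterp} gives $\mathsf M(r)\le C/h+\frac12\mathsf M(r+h)$. We iterate this with $h_i=h_0(2/3)^i$, where $3h_0=\min\{1,r'-r''\}$, and obtain
\[
\mathsf M(r'')\le Ch_0^{-1}\sum_{i\ge0}(3/4)^i .
\]
Hence $\Sigma\T\nabla u$ is Lipschitz on $B''$. By \eqref{Ehor}, so is $(\sL_\zeta^\eps-\sL_0)u$. Finally,
\[
\sL_0u=\alpha u-\min_\zeta\,[(\sL^\eps_\zeta-\sL_0)u+\bar c(\zeta)]
\]
is bounded and Lipschitz as well. None of the constants depends on $\eps$.
\end{proof}

Next we construct a nearby model in which all actions are optimal on most of $\cD$.

\begin{theorem}\label{Ttie}
Suppose that (A1), (A2) and (A4) hold and that $\omega$ is not Lipschitz. Let $K\subset\cD$ be compact, and let $\eta>0$. Then there are a bounded open set $G$ with $|K\setminus G|\le\eta$ and a model $(\hat\sigma,\hat b,\hat c)$ satisfying (A1)--(A4) such that
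\[
\norm{\hat\sigma-\sigma}_\omega+\norm{\hat b-b}_\omega+\norm{\hat c-c}_\omega\le\eta,
\]
and the gap of $(\hat\sigma,\hat b,\hat c)$ vanishes identically on $G\times\Act$.
\end{theorem}

\begin{proof}
Fix $\kappa\in(0,1/8)$. It suffices to obtain $|K\setminus G|\le C\kappa$, with $C$ depending only on $d$ and $K$. We choose parameters
\[
r,\quad\theta,\quad\delta,\quad\ell,\quad\Lambda,\quad N,\quad\eps
\]
in this order. A function is called \emph{small} if its $\omega$-norm is at most $\eta/20$. Since $\eps$ is chosen last, all estimates made before its choice will be uniform in $\eps\in(0,1]$.

\smallskip
\emph{Step 1: freezing the coefficients.} By Vitali's covering theorem, for each $r\le1$ there are finitely many disjoint balls $B(y_j,r_j)$, with $y_j\in K$ and $r_j\le r$, that cover $K$ up to measure $\kappa$. Their total volume is at most $|K+B_1|$. Fix a cutoff $\chi$ supported in $B_1$ with $\chi=1$ on $B_{1-\kappa}$, and put
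\[
\sigma^\circ(x)=\sigma(x)+\sum_j\chi\Bigl(\frac{x-y_j}{r_j}\Bigr)\bigl(\sigma(y_j)-\sigma(x)\bigr).
\]
Define $b^\circ$ and $c^\circ$ in the same way. Note that $0\le c^\circ\le\norm c_\infty$. The three corrections are negligible as $r\to0$. By \eqref{Eneg} we can fix $r$ so that they are small.

Write $B_j^i=B(y_j,(1-i\kappa)r_j)$. Choose cutoffs $\psi_j^i$ supported in $B_j^i$ and equal to one on $B_j^{i+1}$. On $B_j^1$ the functions $\sigma^\circ,b^\circ,c^\circ$ do not depend on $x$. Let $\xi_j$ be a unit vector as in \eqref{ED} at the point $y_j$.

\smallskip
\emph{Step 2: adding noise.} For $\eps\in[0,1]$ let
\[
\sigma^\eps=\Bigl(\sigma^\circ,\ \theta\Bigl[I-(1-\eps)\sum_j\psi_j^1\,\xi_j\xi_j\T\Bigr]\Bigr).
\]
Fix $\theta>0$ so that the second block is small and $\theta^2\norm{\nabla\psi^1_j}_\infty^2\le2\alpha$ for all $j$. Let $\sL^\eps_\zeta$ be the generator of $(\sigma^\eps,b^\circ)$.

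For $\eps>0$ the model $(\sigma^\eps,b^\circ,c^\circ)$ satisfies (A1)--(A4). Denote its value function and its gap by $u$ and $g$, suppressing their dependence on $\eps$. Then $0\le u\le\norm c_\infty/\alpha$, and
\begin{equation}\label{Eg}
g=(\sL^\eps_\zeta-\alpha)u+c^\circ,\qquad\min_\zeta g(x,\zeta)=0\quad\text{for all }x .
\end{equation}
By Lemma~\ref{Lreg}, the functions $u$, $(\sigma^\eps)\T\nabla u$, $\sL^\eps_\zeta u$ and $g$ are bounded and Lipschitz on each $B_j^3$, uniformly in $\eps$.

\smallskip
\emph{Step 3: smoothing the value function.} For $\delta<\kappa\min_jr_j$, write $E_\delta f=f*\rho_\delta-f$, and set
\[
w=u+\sum_j\psi_j^4\,E_\delta u,\qquad R_1=(\sL^\eps_\zeta-\alpha)(w-u).
\]
The coefficients of $\sL^\eps_\zeta$ are constant on $B_j^3$. Hence
\[
R_1=\sum_j\Bigl[\psi^4_j\,E_\delta(\sL^\eps_\zeta u)+(\sigma^\eps)\T\nabla\psi_j^4\cdot E_\delta\bigl((\sigma^\eps)\T\nabla u\bigr)+(E_\delta u)(\sL^\eps_\zeta-\alpha)\psi_j^4\Bigr].
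\]
By Step 2, $R_1$ is negligible as $\delta\to0$. Fix $\delta$ so that it is small. On $B_j^5$ we have $w=u*\rho_\delta$, so every derivative of $w$ is bounded there, uniformly in $\eps$.

\smallskip
\emph{Step 4: creating a conserved quantity.} For each $j$ choose an orthonormal basis $e_1,\dots,e_d$ with $e_d=\xi_j$. Put
\[
\lambda_j=\frac{2\,\xi_j\cdot b(y_j,\zeta)}{|\sigma(y_j)\T e_1|^2+\theta^2},
\]
which does not depend on $\zeta$. Take a grid of side $2\ell$ aligned with this basis, and keep those cubes $Q$ that lie in $B_j^6$. They cover $B_j^7$ if $\ell$ is sufficiently small.

Fix a cutoff $\vartheta$ supported in $(-1,1)$ with $\vartheta=1$ on $[-1+\kappa,1-\kappa]$. In coordinates centered at the center of $Q$, define
\[
\Gamma(x)=I+\lambda_j\,x_1\prod_{i=1}^d\vartheta(x_i/\ell)\;e_de_1\T\qquad\text{for }x\in Q,
\]
and let $\Gamma=I$ outside the cubes. Since $d\ge2$, we have $\det\Gamma=1$. Moreover, $\Gamma-I$ is negligible as $\ell\to0$. Let $\tilde\sL^\eps_\zeta$ be the generator of $(\Gamma\sigma^\eps,\Gamma b^\circ)$. By the last sentence of Step 3, we can fix $\ell$ so that
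\[
(\Gamma-I)\sigma^\eps,\qquad(\Gamma-I)b^\circ,\qquad R_2:=(\tilde\sL^\eps_\zeta-\sL^\eps_\zeta)w
\]
are small, and so that $|\lambda_j|\ell\le\kappa$ for all $j$.

On $Q$ let $\phi=x_d-\frac12\lambda_jx_1^2$. On the inner cube $Q'=\{\max_i|x_i|<(1-\kappa)\ell\}$ we have
\[
\Gamma\T\nabla\phi=e_d,\qquad\Gamma\T e_1=e_1,\qquad\Gamma e_d=e_d .
\]
Also $(\sigma^0)\T e_d=0$ there. The choice of $\lambda_j$ now gives, on $Q'$ and for every $\zeta$,
\begin{equation}\label{Econs}
(\Gamma\sigma^0)\T\nabla\phi=0,\qquad
\tilde\sL^0_\zeta\phi=\xi_j\cdot b(y_j,\zeta)-\tfrac12\lambda_j\,|(\sigma^0)\T e_1|^2=0 .
\end{equation}
Furthermore, $\tilde\sL^\eps_\zeta=\tilde\sL^0_\zeta+\frac12\theta^2\eps^2\partial^2_{\xi_j}$ on $Q'$.

\smallskip
\emph{Step 5: the extra drift.} Define
\[
b^\sharp(x,\zeta)=\sum_j\psi_j^5(x)\,\frac{g(x,\zeta)}{\Lambda-\partial_{\xi_j}w(x)}\,\xi_j .
\]
For large $\Lambda$ the denominators exceed $\Lambda/2$ on the supports of the cutoffs. By Steps 2 and 3, the $W^{1,\infty}$ norm of $b^\sharp$ is $O(1/\Lambda)$. Fix such a $\Lambda$ for which $b^\sharp$ is small.

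\smallskip
\emph{Step 6: the sawtooth.} Let $S_N$ be as in \eqref{Esaw} on the interval $[-(1-2\kappa)\ell,(1-2\kappa)\ell]$. On each cube $Q$ put
\[
\Phi=\chi_Q\,S_N(\phi),\qquad\chi_Q=\prod_{i<d}\vartheta\Bigl(\frac{x_i}{(1-\kappa)\ell}\Bigr),
\]
and put $\Phi=0$ elsewhere. Since $|\phi-x_d|\le\kappa\ell/2$ on $Q$, the restriction of $\Phi$ to $Q$ is compactly supported in $Q'$. Thus $\Phi$ is smooth. It does not depend on $\eps$. By \eqref{Econs}, on $Q$ we have
\[
R_3:=\Lambda(\tilde\sL^\eps_\zeta-\alpha)\Phi
=\Lambda\,S_N(\phi)\,(\tilde\sL^0_\zeta-\alpha)\chi_Q+\tfrac12\Lambda\theta^2\eps^2\,\partial_{\xi_j}^2\Phi .
\]
The first term is negligible as $N\to\infty$; fix $N$ so that it is small. Then fix $\eps>0$ so that the second term is small.

On $Q$ we have $\partial_{\xi_j}\Phi=\chi_QS_N'(\phi)\ge-1$. Let $G$ be the union, over all cubes, of the interiors of the sets where equality holds. By Fubini's theorem,
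\[
|G\cap Q|\ge(1-\kappa)^{2d-1}(1-2\kappa)|Q| .
\]
Since the cubes cover the balls $B_j^7$, Step 1 gives $|K\setminus G|\le C\kappa$.

\smallskip
\emph{Step 7: the model.} Set
\[
\hat\sigma=\Gamma\sigma^\eps,\qquad\hat b=\Gamma b^\circ+b^\sharp,\qquad\hat c=c^\circ-R_1-R_2-R_3+\frac\eta5,\qquad\hat w=w+\Lambda\Phi+\frac{\eta}{5\alpha}.
\]
The model $(\hat\sigma,\hat b,\hat c)$ differs from the true one by eleven small terms and the constant $\eta/5$. Its distance from the true model is therefore less than $\eta$. All these terms are continuous, bounded and Lipschitz. In addition $\hat c\ge c^\circ\ge0$, and $\hat\sigma$ has rank $d$. Hence (A1)--(A4) hold.

The generator of this model is $\hat\sL_\zeta=\tilde\sL^\eps_\zeta+b^\sharp\cdot\nabla$. By \eqref{Eg} and the definitions of $R_1,R_2,R_3$,
\begin{equation}\label{Ekey}
(\hat\sL_\zeta-\alpha)\hat w+\hat c=g+b^\sharp\cdot\nabla\hat w=\mu(x)\,g(x,\zeta).
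\end{equation}
Here $\mu=1$ outside the balls $B_j^5$, while
\[
\mu=1-\psi_j^5+\psi_j^5\,\frac{\Lambda\,(1+\partial_{\xi_j}\Phi)}{\Lambda-\partial_{\xi_j}w}\qquad\text{on }B_j^5 .
\]
Thus $\mu\ge0$ everywhere and $\mu=0$ on $G$. By \eqref{Eg}, the minimum over $\zeta$ of the right side of \eqref{Ekey} is zero at every point. Since $\hat w$ is bounded and $C^2$, Theorem~\ref{Thjb} shows that it is the value function. The gap is $\mu g$, which vanishes on $G\times\Act$.
\end{proof}

We can now prove the main result by breaking the ties.

\begin{theorem}\label{Tall}
Suppose that (A1), (A2) and (A4) hold and that $\omega$ is not Lipschitz. Let $\alpha>0$, and let $\bar v\colon\Rd\to\Act$ be any Borel map. Then there are models satisfying (A5)$_\omega$ such that $V_\alpha^n\to V_\alpha$ locally uniformly and, for every choice of optimal controls $v_n^*\in\Usm$,
\[
v_n^*(x)\longrightarrow\bar v(x)\qquad\text{for a.e. }x\in\cD .
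\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{Ttie} with $K=\cD\cap\bar B_n$ and $\eta=2^{-n}$. Let $\zeta_1,\dots,\zeta_J$ be a $2^{-n}$-net of $\Act$. By inner regularity, there are disjoint compact sets $K_i\subset G$ such that
\[
\Bigl|G\setminus\bigcup_iK_i\Bigr|\le2^{-n},\qquad\dist(\bar v,\zeta_i)\le2^{-n}\ \text{ on }K_i .
\]
Choose cutoffs $\varphi_i$ with disjoint supports in $G$ and with $\varphi_i=1$ on $K_i$. Let $\sigma_n=\hat\sigma$, $b_n=\hat b$, and
\[
c_n(x,\zeta)=\hat c(x,\zeta)+t_n\sum_i\varphi_i(x)\dist(\zeta,\zeta_i).
\]
Here $t_n>0$ is so small that the added term has $\omega$-norm at most $2^{-n}$. Then (A5)$_\omega$ holds, and Lemma~\ref{Lcont} gives convergence of the values.

The gap of $(\hat\sigma,\hat b,\hat c)$ vanishes on $G\times\Act$. Consequently its value function also solves the Bellman equation of the $n$th model, whose gap on $K_i$ is $t_n\dist(\zeta,\zeta_i)$. By Theorem~\ref{Thjb}, $v_n^*=\zeta_i$ a.e.\ on $K_i$. Thus, on $\cD\cap\bar B_n$ outside a set of measure at most $2^{1-n}$, the control $v_n^*$ is a Dirac mass within distance $2^{-n}$ of $\bar v$. The Borel--Cantelli lemma finishes the proof.
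\end{proof}

\section{Analysis of Discounted Cost in the Lipschitz Norm}\label{S4}

We now pass from policies to their true costs, and show that the restriction on $\omega$ in Theorem~\ref{Tall} is sharp. We impose two conditions on the true model.
\begin{itemize}
\item[(B1)] \emph{Control along the noise, and densities:} $b(x,\zeta)=b_0(x)+\sigma(x)\beta(x,\zeta)$, where $b_0$ and $\sigma$ are globally Lipschitz and $\beta$ is bounded and continuous. For every initial state and every $t>0$, the solution of $\D Y=b_0(Y)\,\D t+\sigma(Y)\,\D W$ has an absolutely continuous law at time $t$.
\item[(B2)] \emph{Lipschitz stabilizability:} $c$ is globally Lipschitz. There are a positive definite matrix $P$, a number $\nu\in(0,2\alpha)$ and a continuous map $k(x,y,\zeta)\in\RR^m$, Lipschitz in $(x,y)$ and zero when $x=y$, such that for all $x,y,\zeta$,
\begin{equation}\label{Estab}
2z\T P\bigl(b(x,\zeta)-b(y,\zeta)-\sigma(x)k(x,y,\zeta)\bigr)+\norm{P^{1/2}(\sigma(x)-\sigma(y))}^2\le\nu\,z\T Pz .
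\end{equation}
Here $z=x-y$, and the matrix norm is the Hilbert--Schmidt norm.
\end{itemize}
For smooth coefficients with bounded derivatives, the densities in (B1) exist under the parabolic H\"ormander condition. For globally Lipschitz data, (B2) holds with $k=0$ when $\alpha$ is large. Section~\ref{S6} gives examples in which it holds for every $\alpha$.

Under (B1), Girsanov's theorem shows that \eqref{Esde} has a weak solution, unique in law, for every $v\in\Usm$. Its law up to time $t$ is that of $Y$ under the density
\[
Z_t^v=\exp\Bigl(\int_0^t\beta(Y_s,v(Y_s))\cdot\D W_s-\frac12\int_0^t|\beta(Y_s,v(Y_s))|^2\,\D s\Bigr),\qquad\Exp\bigl[(Z_t^v)^2\bigr]\le e^{\norm\beta_\infty^2t}.
\]
Suppose that $v_n\to v$ a.e. Then $v_n(Y_s)\to v(Y_s)$ almost surely for each $s>0$. Hence $Z^{v_n}_t\to Z_t^v$ in probability, and therefore in $L^1$. Dominated convergence gives
\begin{equation}\label{Epol}
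v_n\to v\ \text{ a.e.}\quad\Longrightarrow\quad\cJ_\alpha^{v_n}(x)\to\cJ_\alpha^v(x)\ \text{ for every }x .
\end{equation}

The next lemma rules out the steep value functions of Section~\ref{S3}.

\begin{lemma}\label{Llip}
Suppose that (B1), (B2) and (A5)$_\omega$ hold with $\omega$ Lipschitz. Then the functions $V_\alpha^n$ have a common Lipschitz constant for all large $n$.
\end{lemma}

\begin{proof}
Fix $\nu'\in(\nu,2\alpha)$. For large $n$, the pair $(\sigma_n,b_n)$ satisfies \eqref{Estab} with $\nu'$ in place of $\nu$, where $k$ is padded with zeros. The costs $c_n$ are uniformly bounded and uniformly Lipschitz.

Fix $T>0$ and $x,y$ with $|x-y|<1$. Let $X'$ be the trajectory of the $n$th model from $y$ under an admissible control $U$. Let $X$ start from $x$ and solve
\[
\D X_t=b_n(X_t,U_t)\,\D t+\sigma_n(X_t)(\D W_t-k_t\,\D t),\qquad k_t=k(X_t,X'_t,U_t)\,\mathbf 1_{\{t<\tau\wedge T\}},
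\]
where $\tau$ is the first time at which $|X_t-X'_t|=1$. It\^o's formula and \eqref{Estab} give
\begin{equation}\label{Ecouple}
\Exp\,|X_{t\wedge\tau}-X'_{t\wedge\tau}|^2\le Ce^{\nu't}|x-y|^2,\qquad t\le T .
\end{equation}
The left side dominates $\Exp[\,|X_t-X_t'|^2\wedge1]$.

Since $k_t$ is bounded and vanishes after time $T$, there is a probability measure $\mathbb Q$ under which $W_t-\int_0^tk_s\,\D s$ is a Wiener process. Under $\mathbb Q$, the process $X$ is an admissible trajectory of the $n$th model from $x$. By \eqref{Ecouple}, the relative entropy of $\Prob$ with respect to $\mathbb Q$ up to time $t\le T$ is
\[
\frac12\,\Exp\int_0^t|k_s|^2\,\D s\le Ce^{\nu't}|x-y|^2 .
\]
Pinsker's inequality and \eqref{Ecouple} now yield
\[
\Exp^{\mathbb Q}[c_n(X_t,U_t)]\le\Exp[c_n(X'_t,U_t)]+Ce^{\nu't/2}|x-y|,\qquad t\le T .
\]
Multiply by $e^{-\alpha t}$, integrate, and take the infimum over $U$. Since $\nu'<2\alpha$, we obtain
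\[
V^n_\alpha(x)\le V^n_\alpha(y)+C|x-y|+Ce^{-\alpha T},
\]
with $C$ independent of $n$ and $T$. It remains to let $T\to\infty$.
\end{proof}

\begin{theorem}\label{Tlip}
Suppose that (A1), (A2), (A4), (B1) and (B2) hold and that $\omega$ is Lipschitz. Then the true problem is $\omega$-robust.
\end{theorem}

\begin{proof}
Write $V_n=V_\alpha^n$ and $V=V_\alpha$. By Lemmas~\ref{Lcont} and~\ref{Llip}, $V$ is Lipschitz, $V_n\to V$ locally uniformly, and $\nabla V_n\to\nabla V$ weak-$*$ in $L^\infty$.

\smallskip
\emph{Step 1: the gradients converge along the noise.} The Bellman equation shows that $\Tr(a_n\nabla^2V_n)$ is locally bounded, uniformly in $n$. The same is then true of $\dv(a_n\nabla V_n)$. For any cutoff $\chi$,
\[
\frac12\int\chi\,|\sigma_n\T\nabla(V_n-V)|^2
=-\int(V_n-V)\dv(\chi a_n\nabla V_n)-\int\chi\,a_n\nabla V\cdot\nabla(V_n-V).
\]
Both terms on the right tend to zero. Since $\sigma_n\to\sigma$ uniformly,
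\begin{equation}\label{Estrong}
\sigma\T\nabla V_n\to\sigma\T\nabla V\quad\text{in }L^2_{\rm loc}(\Rd).
\end{equation}

\emph{Step 2: the equation for $V$.} Define
\[
\mathcal H(x)=\min_\zeta\,[\beta(x,\zeta)\cdot\sigma\T\nabla V(x)+c(x,\zeta)],\qquad
g=\beta\cdot\sigma\T\nabla V+c-\mathcal H .
\]
The function $g$ is nonnegative and locally bounded. Let $\mathcal AV$ denote the distribution $\dv(a\nabla V)-(\dv a)\cdot\nabla V$. Apply \eqref{Estrong} to the particular models $((\sigma,n^{-1}I),b,c)$, and pass to the limit in their Bellman equations. This gives
\begin{equation}\label{Elim}
\mathcal AV+b_0\cdot\nabla V+\mathcal H=\alpha V .
\end{equation}
In particular, $\mathcal AV$ is a locally bounded function.

\smallskip
\emph{Step 3: a formula for the loss.} Let $V^\delta=V*\rho_\delta$. Integration by parts gives
\[
\Tr(a\nabla^2V^\delta)(x)-(\mathcal AV)*\rho_\delta(x)
=-\sum_{i,j}\int\partial_jV(y)\,\partial_{y_i}\bigl[(a_{ij}(x)-a_{ij}(y))\rho_\delta(x-y)\bigr]\D y .
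\]
Each kernel has integral zero, is supported in $B(x,\delta)$, and is $O(\delta^{-d})$ locally uniformly in $x$. Hence the right side is locally bounded, and it tends to zero at the Lebesgue points of $\nabla V$. By \eqref{Elim},
\[
\sL_\zeta V^\delta+c-\alpha V^\delta\to g
\]
locally boundedly, for a.e.\ $x$ and uniformly in $\zeta$.

Let $v\in\Usm$ and $\tau=T\wedge\tau_R$. By (B1), the law of $X_t$ under $v$ is absolutely continuous. We may therefore apply It\^o's formula to $e^{-\alpha t}V^\delta(X_t)$ on $[0,\tau]$ and let $\delta\to0$. Since $0\le V\le\norm c_\infty/\alpha$, we obtain
\begin{equation}\label{Eloss}
\Bigl|\cJ_\alpha^v(x)-V(x)-\Exp_x^v\int_0^\tau e^{-\alpha t}g(X_t,v(X_t))\,\D t\Bigr|\le\frac{\norm c_\infty}\alpha\,\Exp_x^v\bigl[e^{-\alpha\tau}\bigr].
\end{equation}

\emph{Step 4: conclusion.} For a.e.\ $x$, the control $v_n^*(x)$ minimizes $b_n\cdot\nabla V_n+c_n$. Uniformly in $\zeta$, this expression differs from $b_0\cdot\nabla V_n+\mathcal H+g$ by at most
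\[
\epsilon_n(x)=C\norm{b_n-b}_\infty+\norm{c_n-c}_\infty+\norm\beta_\infty\,|\sigma\T\nabla(V_n-V)(x)| .
\]
Hence $g(x,v_n^*(x))\le2\epsilon_n(x)$. By \eqref{Estrong}, the uniformly bounded functions $f_n=g(\cdot,v_n^*(\cdot))\mathbf 1_{B_R}$ tend to zero in measure. By the Cauchy--Schwarz inequality and (B1),
\[
\Exp_x^{v_n^*}\int_0^\tau g(X_t,v_n^*(X_t))\,\D t\le e^{\norm\beta_\infty^2T/2}\int_0^T\bigl(\Exp_x[f_n(Y_t)^2]\bigr)^{1/2}\D t\longrightarrow0 .
\]
By (A2), the right side of \eqref{Eloss} can be made arbitrarily small, uniformly in $v$, by taking first $T$ and then $R$ large. This proves the theorem.
\end{proof}

Combining the two directions gives the threshold.

\begin{theorem}\label{Tsharp}
Suppose that (A1), (A2), (A4) and (B1) hold, and that $\rank\sigma(x)<d$ for every $x$.
\begin{itemize}
\item[(i)] Let $\omega$ be non-Lipschitz, and let $\bar v\colon\Rd\to\Act$ be Borel. Then there are models satisfying (A5)$_\omega$ such that, for every choice of optimal controls $v_n^*$ and every $x$,
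\[
V_\alpha^n(x)\to V_\alpha(x)\qquad\text{and}\qquad\cJ_\alpha^{v_n^*}(x)\to\cJ_\alpha^{\bar v}(x).
\]
\item[(ii)] Suppose also that (B2) holds and that some nonrandomized stationary control is not optimal. Then the true problem is $\omega$-robust if and only if $\omega$ is Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
If $\sigma(x)\T\xi=0$, then $\xi\cdot b(x,\zeta)=\xi\cdot b_0(x)$ by (B1). Thus $\cD=\Rd$, and (i) follows from Theorem~\ref{Tall} and \eqref{Epol}. Part (ii) follows from (i) and Theorem~\ref{Tlip}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{Tlip} also covers errors that tend to zero uniformly and are merely bounded in the Lipschitz norm, provided that the approximating models satisfy \eqref{Estab} with common $P$, $k$ and $\nu<2\alpha$. This holds, for example, if all $b_n$ and $\sigma_n$ are $L$-Lipschitz and $2\alpha>2L+L^2$.
\end{remark}

\section{Linear Models: Discounted, Ergodic and Finite Horizon Costs}\label{S5}

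The construction of Section~\ref{S3} alters the Lie brackets of the dynamics. We now show that robustness can fail just as badly when the approximating dynamics are linear and retain the brackets of the true system. The conserved quantity is then created by the controller, in response to a small error in the cost.

Let $x=(q,p)\in\RR^2\times\RR^2$ and $\Act=[0,1]\times[-1,1]$. The true model is
\begin{equation}\label{Eou}
\D q=p\,\D t,\qquad\D p=-(q+p)\,\D t+\D W,\qquad c(x,\zeta)=1+\zeta_1,\qquad H=0 .
\end{equation}
We write its dynamics as $\D X=AX\,\D t+\Sigma\,\D W$. The control has no effect on the state. The optimal discounted, ergodic and finite horizon costs are therefore $1/\alpha$, $1$ and $T$, and the worst costs are twice as large.

The approximating models attribute a slight effect to the control:
\begin{equation}\label{Eoun}
\D X=\bigl(AX+(\eps_n'U^1+\eps_n''U^2)\,e_{q_1}\bigr)\D t+\Sigma\,\D W+\eps_n\,\D W' .
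\end{equation}
Here $e_{q_1}$ is the unit vector in the direction $q_1$, and $W'$ is an independent Wiener process in $\RR^4$. The matrix $A$ is Hurwitz. Thus, for bounded parameters, all these models have a common quadratic Lyapunov function, as required in \cite[Assumption~(A7)]{PY}.

\begin{theorem}\label{Tlin}
Let $\omega$ be non-Lipschitz, and fix one of the three cost criteria. There are positive numbers $\eps_n,\eps_n',\eps_n''\to0$ and costs $c_n$ satisfying (A4), with $\norm{c_n-c}_\omega\to0$, for which the following holds. In the finite horizon case there are also terminal costs with $\norm{H_n}_\omega\to0$.

Let $v_n^*$ be any optimal Markov controls for \eqref{Eoun}, stationary in the two infinite horizon cases. Then, for every $x$, their costs in the true model \eqref{Eou} satisfy, respectively,
\[
\cJ_\alpha^{v_n^*}(x)\to2/\alpha,\qquad\mathcal E_x(v_n^*)\to2,\qquad\cJ_T^{v_n^*}(x)\to2T .
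\]
\end{theorem}

\begin{proof}
Put $\alpha=0$ in the ergodic and finite horizon cases. Fix $n$ and let $\eps_n'=1/n$. Let $\kappa\in(0,1/8)$, and let $\vartheta$ be as in Step 4 of the proof of Theorem~\ref{Ttie}.

Take a grid of side $2\ell\le\kappa$ in the $p$-plane. Keep the squares $Q$ whose centers $\bar p$ satisfy $|\bar p|\le n+1$ and $|\bar p_2|\ge\kappa$. For each of them put
\[
s_Q=\frac{\bar p_1}{\bar p_2},\qquad\phi_Q=q_1-s_Qq_2,\qquad
\chi_Q=\vartheta\Bigl(\frac{q_2}{2n}\Bigr)\prod_{i=1,2}\vartheta\Bigl(\frac{p_i-\bar p_i}{(1-\kappa)\ell}\Bigr).
\]
Define
\[
f(p)=\sum_Q(p_1-s_Qp_2)\prod_{i=1,2}\vartheta\Bigl(\frac{p_i-\bar p_i}{\ell}\Bigr),\qquad
\eps_n''=\norm f_\infty,\qquad y(x,\zeta)=\eps_n''\zeta_2+f(p).
\]
The function $p_1-s_Qp_2$ vanishes at the center of $Q$, and $|s_Q|\le(n+1)/\kappa$. Hence $f$ and $y$ are negligible as $\ell\to0$. At every state, some choice of $\zeta_2$ makes $y$ vanish.

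On $B_n$ we have $|\phi_Q|\le L:=n+n(n+1)/\kappa$. Let $S_N$ be as in \eqref{Esaw} on $[-L,L]$, with $\kappa^2$ in place of $\kappa$. Let $C_*\ge1$ bound $|S_N'|$ for all $N$. Fix $\ell$ so that
\[
\eps_n''\le1/n,\qquad\bigl\lVert\,2nC_*|y|\,\bigr\rVert_\omega\le1/n .
\]
Set $\Phi=\sum_Q\chi_QS_N(\phi_Q)$ and $\Theta=\partial_{q_1}\Phi$. Then $\Phi\in C_c^\infty(\RR^4)$ and $-1\le\Theta\le C_*$. By Fubini's theorem, $\Theta=-1$ on an open set $G$ with $|B_n\setminus G|\le C_n\kappa$, where $C_n$ depends only on $n$. We take $\kappa$ at the outset so that $C_n\kappa<2^{-n}$.

Let $\sL$ be the generator of \eqref{Eou}. The function $\phi_Q$ does not depend on $p$, the function $\chi_Q$ does not depend on $q_1$, and $\sL\phi_Q=f$ on the support of $\chi_Q$. Therefore
\[
(\sL_\zeta^n-\alpha)\Phi=\Theta\,\Bigl(\frac{\zeta_1}n+y\Bigr)+R,\qquad
R=\sum_QS_N(\phi_Q)(\sL-\alpha)\chi_Q+\tfrac12\eps_n^2\,\Delta\Phi .
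\]
By \eqref{Eneg} we can choose first $N$ and then $\eps_n\le1/n$ so that $\norm{n\Phi}_\omega+\norm{nR}_\omega\le1/n$. Finally, choose a smooth function $\varphi\ge0$, compactly supported in $G$, with $\norm\varphi_\omega\le1/n$ and $|B_n\cap\{\varphi=0\}|\le2^{-n}$. Define
\[
c_n=c+2nC_*|y|-nR+\varphi\,(1-\zeta_1),\qquad H_n=n\Phi .
\]
Then $c_n$ satisfies (A4), $\norm{c_n-c}_\omega\le3/n$, and
\begin{equation}\label{Egn}
(\sL^n_\zeta-\alpha)(n\Phi)+c_n-1=g_n:=\zeta_1(1+\Theta)+n\bigl(\Theta y+2C_*|y|\bigr)+\varphi\,(1-\zeta_1).
\end{equation}
The three terms of $g_n$ are nonnegative. They all vanish if we take $y=0$, with $\zeta_1=1$ where $\varphi>0$ and $\zeta_1=0$ elsewhere. Thus $\min_\zeta g_n=0$. Moreover, $g_n=0$ forces $\zeta_1=1$ on $\{\varphi>0\}$.

By \eqref{Egn} and It\^o's formula, the cost of a control in the $n$th model is the sum of two terms. The first is $1/\alpha+n\Phi(x)$, $1$ or $T+n\Phi(x)$, according to the criterion, and does not depend on the control. The second is the cost of the same control with running cost $g_n$ and no terminal cost. A control is optimal exactly when this second term is zero.

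Under any Markov control, the law of the solution of \eqref{Eoun} at a positive time is equivalent to Lebesgue measure, by Girsanov's theorem. Under a stationary control the process is ergodic and its invariant density is positive \cite[Section~2.6]{ABG}. In all three cases, an optimal $v_n^*$ therefore makes $g_n$ vanish almost everywhere, in space or in space and time.

By the Borel--Cantelli lemma, at almost every point $v_n^*$ is concentrated on $\{\zeta_1=1\}$ for all large $n$. So the true running cost of $v_n^*$ tends to $2$ almost everywhere. The true process does not depend on the control. Its laws at positive times are nondegenerate Gaussians, and they converge in total variation to a nondegenerate Gaussian. The three limits follow by dominated convergence.
\end{proof}

\section{Revisiting Example \ref{Ex}}\label{S6}

Let $c$ be any globally Lipschitz cost satisfying (A4), and let $\alpha>0$ be arbitrary.
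\begin{itemize}
\item {\bf Linear systems with nonlinear forcing.} In Example~\ref{Ex}(i), controllability makes $Y_t$ a nondegenerate Gaussian vector, so (B1) holds. It also provides a matrix $K_0$ for which $A-\Sigma K_0$ is Hurwitz. Let $P$ be a Lyapunov matrix for $A-\Sigma K_0$, and put
\[
k(x,y,\zeta)=\beta(x,\zeta)-\beta(y,\zeta)+K_0(x-y).
\]
The left side of \eqref{Estab} is then $2z\T P(A-\Sigma K_0)z\le0$, so (B2) holds.

\item {\bf The nonholonomic integrator.} In Example~\ref{Ex}(ii), (B1) holds with $b_0=0$ by H\"ormander's theorem. Take $k=0$ and $P=\operatorname{diag}(1,1,\delta^2)$. The left side of \eqref{Estab} is
\[
2\delta^2\zeta_2z_1z_3+\delta^2z_1^2\le(\delta|\zeta_2|+\delta^2)\,z\T Pz ,
\]
so (B2) holds when $\delta$ is small.

\item {\bf General mechanical systems.} In Example~\ref{Ex}(iii), Theorem~\ref{Tall} applies whenever (A1) and (A2) hold, even if the system is deterministic.
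\end{itemize}
In the first two cases, Theorem~\ref{Tsharp} settles the question at every discount rate. If the models converge in the Lipschitz norm, their optimal controls are asymptotically optimal. Under any weaker modulus, their true costs can converge to the cost of any nonrandomized stationary policy.

\section{Conclusion}

For degenerate models satisfying (B1) and (B2), the discounted robustness theorem of \cite{PY} survives if its convergence hypothesis is strengthened to convergence in the Lipschitz norm. When the noise is degenerate everywhere and the problem is not trivial, no weaker modulus of continuity suffices. Below that threshold the optimal values still converge, but the model error places no restriction on the limiting nonrandomized policy. In particular, an accurate value function does not certify a good feedback.

Our general theorems concern the discounted cost. For the ergodic and finite horizon criteria we have proved only the counterexample of Theorem~\ref{Tlin}. We also do not know whether (B2) can be removed from Theorem~\ref{Tlip} for smooth models satisfying H\"ormander's condition.

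\begin{thebibliography}{99}

\bibitem{PY} S.~Pradhan and S.~Y\"uksel, \emph{Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria}, Math. Oper. Res. \textbf{49} (2024); arXiv:2205.05894.

\bibitem{PSY} S.~Pradhan, Z.~Selk and S.~Y\"uksel, \emph{Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory}, arXiv:2310.09967.

\bibitem{PR} S.~Pradhan and D.~Rathia, \emph{Robustness of optimal control for controlled regime-switching diffusions with incorrect models}, arXiv:2511.17121.

\bibitem{RZ} C.~Reisinger and Y.~Zhang, \emph{Regularity and stability of feedback relaxed controls}, SIAM J. Control Optim. \textbf{59} (2021), 3118--3151.

\bibitem{Lin} Y.~Lin, Z.~Duan, T.~Li, N.~Bai and Z.~Sun, \emph{Characterizing robustness in nonlinear optimal control: from stability to optimality}, arXiv:2607.07570.

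\bibitem{KY} A.~D.~Kara and S.~Y\"uksel, \emph{Robustness to incorrect system models in stochastic control}, SIAM J. Control Optim. \textbf{58} (2020), 1144--1182.

\bibitem{GL} E.~Gordienko and E.~Lemus-Rodr\'iguez, \emph{Estimation of robustness for controlled diffusion processes}, Stochastic Anal. Appl. \textbf{17} (1999), 421--441.

\bibitem{Lun} A.~Lunardi, \emph{Schauder estimates for a class of degenerate elliptic and parabolic operators with unbounded coefficients in $\RR^n$}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{24} (1997), 133--164.

\bibitem{CdR} P.-E.~Chaudru de Raynal, \emph{Weak well posedness for hypoelliptic stochastic differential equation with singular drift: a sharp result}, arXiv:1606.05458.

\bibitem{HZ} Z.~Hao and X.~Zhang, \emph{Harnack estimates for nondivergence kinetic equations}, arXiv:2609.15534.

\bibitem{LMM} A.~Loher, C.~Mooney, C.~Mouhot, L.~Niebel, L.~Silvestre and Y.~Zhu, \emph{An Aleksandrov estimate for kinetic equations with rough coefficients}, arXiv:2610.13921.

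\bibitem{Kal} R.~E.~Kalman, \emph{When is a linear control system optimal?}, J. Basic Eng. \textbf{86} (1964), 51--60.

\bibitem{Alb} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. \textbf{100} (1991), 110--118.

\bibitem{HMS} M.~Hairer, J.~C.~Mattingly and M.~Scheutzow, \emph{Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations}, Probab. Theory Related Fields \textbf{149} (2011), 223--259.

\bibitem{ABG} A.~Arapostathis, V.~S.~Borkar and M.~K.~Ghosh, \emph{Ergodic Control of Diffusion Processes}, Cambridge University Press, 2012.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\end{thebibliography}

\end{document}
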